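# The Price of Local Privacy for Label-Invariant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that adopts local differential privacy gives up raw records and compensates with more users. We determine how many more it needs, in the worst case over all tasks that do not depend on the names of the words. Suppose each user holds one independent draw from an unknown distribution on a finite dictionary of any size, and let $V=e^\epsilon/(e^\epsilon-1)^2$. We give a two-round $\epsilon$-locally private protocol with $\tilde O(n+\sqrt V n^2+Vn^{9/4})$ users whose output is distributed as $n$ raw records, up to renaming and any fixed total variation error. A one-way protocol does the same with $\tilde O(n+Vn^3)$ users. For every $\epsilon$, both bounds are optimal up to logarithmic factors: the first among sequentially interactive protocols, the second among one-way protocols. At constant $\epsilon$, the price of $n$ raw records is thus about $n^{9/4}$ private reports if the server can update devices once, and about $n^3$ if it cannot.

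## 1 Introduction

Many questions about a population concern the shape of its vocabulary. How many new words will appear tomorrow? Does usage follow a Zipf law? Is there a long tail of rarely visited sites? An analyst with raw records answers these by counting the words seen once, twice, three times, and so on.

The system described by Apple's Differential Privacy Team [10] never collects raw records. It estimates frequencies from locally privatized reports and relies on a very large population to overcome the noise. Its analysis gives the cost of privacy for one count. It leaves open the question that a designer faces before choosing this model: if $n$ raw records would have answered a question, how many private reports are enough?

For arbitrary tasks the answer is exponential in $n$ [16]. We study *label-invariant* tasks, whose answers do not change when words are renamed. These are the questions that make sense when the dictionary is unknown and the names are arbitrary. Throughout, users hold independent draws from one distribution. Write

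$$V=\frac{e^\epsilon}{(e^\epsilon-1)^2},\qquad N_1=n+Vn^3,\qquad N_2=n+\sqrt V\,n^2+Vn^{9/4}.$$

Tildes hide powers of $\log(n(1+V))$. Our contributions are:

1. We simulate $n$ raw records, up to renaming and a small total variation error, from $\tilde O(N_2)$ users in two rounds or $\tilde O(N_1)$ users in one (Theorems 4.3 and 4.4). The protocols do not depend on the task, and the bounds do not depend on the dictionary size.
2. We show that $\tilde\Omega(N_2)$ users are necessary for sequentially interactive protocols and $\tilde\Omega(N_1)$ for one-way protocols (Theorem 5.1). This holds even for protocols built for a single yes-or-no task.
3. We conclude that $N_1$ and $N_2$ are the worst-case prices of local privacy for label-invariant learning, up to logarithmic factors and at every privacy level (Corollary 6.1).

## 2 Related Work

Frequency estimation and heavy hitters are well understood in the local model [6, 7, 10]. Label-invariant problems have been studied one at a time. Tight bounds are known for uniformity testing [2, 3]. The closest work is that of Butucea and Issartel [8] on power sums and of Issartel [15] on entropy and power sums. The latter also separates interactive from non-interactive protocols. These results do not convert an arbitrary non-private algorithm into a private one. The obvious conversion hashes words to $O(n^2)$ values and learns the hashed distribution to distance $O(1/n)$. For $\epsilon\le1$ this takes on the order of $n^6/\epsilon^2$ users [12].

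Simulating samples and then running a standard algorithm was proposed by Acharya, Canonne and Tyagi [4] for communication constraints. Their cost per sample grows with the dictionary. Profiles have been released under central privacy [19, 21]. That symmetry rules out exponential gaps between models is a theme of Aaronson and Ambainis [1] in quantum query complexity.

Several of our tools are borrowed. Describing rare words by their moments follows Valiant [20], who used the Poisson approximation of Roos [18]. We prove the version we need by the Charlier–Parseval method [22]. Our moment estimator combines signed sketches [5, 9] with products of sketches having correlated signs [11]. Poisson noise has been used for anonymous counting [14]. The lower bounds use rejection sampling as in [16], Lindeberg's replacement method, and the Rademacher–Menshov decomposition.

## 3 Background and Protocol Overview

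Let $\mathcal D$ be a finite dictionary. Each user holds one independent draw from an unknown distribution $P$ on $\mathcal D$. The letters $C$ and $c$ denote large and small absolute constants.

### 3.1 Differential Privacy

**Definition 3.1 (Local Randomizer [16]).** A channel $R$ is an *$\epsilon$-local randomizer* if $R(y\mid d)\le e^\epsilon R(y\mid d')$ for all inputs $d,d'$ and outputs $y$.

In a *sequential* $\epsilon$-private protocol, each user reports once, through an $\epsilon$-local randomizer chosen from public coins and earlier reports. The protocol is *one-way* if the choice depends on public coins only. It has *two rounds* if it consists of two one-way protocols on disjoint users, the second chosen after seeing the first.

We write $RP$ for the law of a report. Outputs are taken to be discrete; for general outputs, read densities.

### 3.2 Profiles

The *profile* of a dataset lists, for each $k\ge1$, how many words occur exactly $k$ times. It determines the dataset up to renaming and reordering. Let $\mathrm{Prof}_n(P)$ be the law of the profile of $n$ independent records.

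**Definition 3.2 (Label-Invariant Task).** A *task* assigns a set of correct answers to each $P$ in some class. It is *label-invariant* if permuting $\mathcal D$ preserves the class and leaves each set of correct answers unchanged.

### 3.3 Preprocessing and Parameters

Fix $n\ge2$ and an error $\beta\in(0,1/2)$, and set

$$\ell=\lceil C\ln(n(1+V)/\beta)\rceil,\qquad w=\beta^2/\ell^4,\qquad \xi=w^3 .$$

A quantity is *negligible* if it is at most $e^{-\ell/2}$ times a fixed polynomial in $n$, $1+V$, $1/\beta$ and $\ell$. For $C$ large, each such quantity below is at most $\beta$. It suffices to reach error $O(\beta)$ and then rescale $\beta$. We make three simplifications.

1. If $e^\epsilon>n^3$, we lower $\epsilon$ to $3\ln n$. Both $N_1$ and $N_2$ remain $\Theta(n)$. Hence $V\ge n^{-3}$.
2. We simulate $\mathrm{Poi}(2n+8\ell)$ records and then delete random ones until $n$ remain. There are too few with probability at most $e^{-\ell}$. We rename $2n+8\ell$ as $n$, which costs a factor $\ell^{O(1)}$.
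3. Clients first apply a public pairwise independent hash into $[D]$, where $D=\lceil n^2/\beta\rceil$. This changes the profile of $\mathrm{Poi}(n)$ records with probability at most $n^2/(2D)\le\beta$. We condition on the hash and regard $P$ as a distribution on $[D]$.

Put $\mu_x=nP(x)$. The goal is now to produce the profile of independent counts $\mathrm{Poi}(\mu_x)$, $x\in[D]$.

## 4 Algorithms

Both protocols are built from one sketch, run several times on disjoint groups of $N_0$ users. We take $N_0=\lceil C\ell N_1/\xi\rceil$ in the one-way protocol and $N_0=\lceil C\ell N_2/\xi\rceil$ in the two-round protocol.

### 4.1 Private Poisson Sketch

A sketch is specified by a public map $h:[D]\to[m]\cup\{\bot\}$. Words sent to $\bot$ are ignored. Let $\rho=(1-e^{-\epsilon})/9$ and $a=\ell e^{-\epsilon}/8$.

#### 4.1.1 Client-Side Algorithm

**Algorithm 1** (Client, holding $d$).

1. Draw $v\in\mathbb N^m$ with independent $\mathrm{Poi}(a)$ entries.
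2. If $h(d)\ne\bot$ and $v_{h(d)}<\ell$, then with probability $\rho$ add $1$ to $v_{h(d)}$.
3. Send $v$.

**Theorem 4.1 (Privacy guarantee).** *Algorithm 1 is an $\epsilon$-local randomizer for every $h$.*

*Proof.* Take densities with respect to the law in Step 1. The density of the report is $1$ if $h(d)=\bot$. If $h(d)=b$, it is
$$1-\rho\,\mathbb 1\{v_b<\ell\}+\rho\,(v_b/a)\,\mathbb 1\{v_b\le\ell\}.$$
All these values lie in $[1-\rho,\,1+8\rho e^\epsilon]$, and $1+8\rho e^\epsilon=e^\epsilon(1-\rho)$. ∎

#### 4.1.2 Server-Side Algorithm

Set
$$\kappa=\frac{2n}{\rho N_0}\le\frac{18(1+\sqrt V)n}{N_0},\qquad \tau=\kappa^2aN_0=\frac{81\,\ell Vn^2}{2N_0}.$$

**Algorithm 2** (Server).

1. Draw $J\sim\mathrm{Poi}(N_0/2)$, capped at $N_0$, and sum $J$ randomly chosen reports.
2. Add independent $\mathrm{Poi}((N_0-J)a)$ noise to each cell. Call the result $Y$.
3. Return $Y$ and the estimates $Z_b=\kappa Y_b-\tau/\kappa$.

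**Lemma 4.2.** *Let $q_b=\sum_{h(x)=b}\mu_x$. Up to negligible total variation error, the $Y_b$ are independent with laws $\mathrm{Poi}(q_b/\kappa+\tau/\kappa^2)$. Under these laws, $Z_b$ has mean $q_b$ and variance $\kappa q_b+\tau$.*

*Proof.* We have $\Pr[\mathrm{Poi}(a)\ge\ell]\le(e/8)^\ell\le e^{-\ell}$, and the cap on $J$ acts with probability $e^{-\Omega(N_0)}$. Ignore both events. Given $J$, the total noise in each cell is $\mathrm{Poi}(aN_0)$, so it is independent of the increments. By Poisson thinning, the increments in the cells are independent $\mathrm{Poi}(q_b/\kappa)$ variables. ∎

From now on we treat these laws as exact. The choices of $N_0$ give

$$\text{one-way:}\quad \kappa\le\xi,\quad \tau\le\xi/n;\tag{1}$$
$$\text{two rounds:}\quad \kappa\le\xi,\quad \tau\le\xi n^{-1/4},\quad \tau\kappa n\le\xi^2.\tag{2}$$

The last inequality uses $V(1+\sqrt V)n^4\le N_2^2$.

### 4.2 Profile Synthesis

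The server generates the count of each heavy word separately. Light words may lie far below the noise, so it generates only their profile, from estimates of their moments.

**Algorithm 3** (Profile Synthesis).

1. Run a sketch with the identity map. Let $H=\{x:Z_x\ge w/2\}$, and let $u_x=4Z_x$ for $x\in H$. Words outside $H$ are *light*. Their moments are $M_k=\sum_{x\notin H}\mu_x^k$.
2. Run a second identity sketch, with counts $Y$. For each $x\in H$:
   - Draw $J\sim\mathrm{Poi}(u_x)$ bins, and throw $Y_x$ balls into them uniformly.
   - Keep a bin containing $y$ balls with probability $(J\kappa y-\tau/\kappa)/u_x$, clipped to $[0,1]$.
   - Let the count of $x$ be the number of bins kept (zero if $J=0$).
3. Obtain estimates $\hat M_1,\dots,\hat M_\ell$ from Algorithm 4 or Algorithm 5.
4. For each $k\le\ell$, independently create $\mathrm{Poi}(\hat\lambda_k)$ new words of count $k$, where
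$$\hat\lambda_k=\max\Big\{0,\ \sum_{j=k}^{\ell}\frac{(-1)^{j-k}\hat M_j}{k!\,(j-k)!}\Big\}.$$
5. Return the profile of all these counts.

### 4.3 One-Way Moment Estimation

Here clients do not know $H$, so the server removes the heavy words afterwards.

**Algorithm 4** (One-Way Moments).

1. Run a sketch with a uniformly random map $g:[D]\to[B]$, where $B=\lceil 6n/w\rceil$. Let $F=[B]\setminus g(H)$. Return $\hat M_1=(B/|F|)\sum_{b\in F}Z_b$, or $0$ if $F$ is empty.
2. Run $\ell$ identity sketches $Z^1,\dots,Z^\ell$. For $2\le k\le \ell$, return $\hat M_k=\sum_{x\notin H}\prod_{i\le k}Z^i_x$.

**Theorem 4.3 (Utility guarantee).** *Let $n\ge2$, $\epsilon>0$ and $\beta\in(0,1/2)$. Algorithms 3 and 4, with the preprocessing of Section 3.3, give a one-way $\epsilon$-private protocol with $N_1(\ell/\beta)^{O(1)}$ users. For every $P$, its output is within total variation distance $\beta$ of $\mathrm{Prof}_n(P)$.*

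### 4.4 Two-Round Moment Estimation

Now the server publishes $H$, and the sketches below send $H$ to $\bot$. This resembles the use of an updated on-device lexicon in [10].

Given buckets $g:[D]\to[B]$ and signs $\sigma\in\{\pm1\}^D$, a *signed sketch* sends each light $x$ to the cell $(g(x),\sigma_x)$. It returns $W_b=Z_{(b,+)}-Z_{(b,-)}$ for $b\in[B]$.

**Algorithm 5** (Two-Round Moments).

1. Run a sketch that sends all light words to one cell. Let $\hat M_1$ be its estimate.
2. Run $16\ell$ signed sketches with one bucket and independent uniform signs, obtaining $W^1,\dots,W^{16\ell}$. Set
$$Q=\min\Big\{n,\ 16(\kappa n+2\tau)+4\sum_i(W^i)^2\Big\}.$$
3. Let $B$ be the least power of two with $B\tau\ge2\ell Q+\kappa n+\tau$.
4. For each $2\le k\le\ell$, draw a uniform $g:[D]\to[B]$. Independently for each $x$, draw signs $\sigma^1_x,\dots,\sigma^k_x$ uniformly subject to $\prod_i\sigma^i_x=1$. Run the $k$ signed sketches $(g,\sigma^i)$, and return $\hat M_k=\sum_b\prod_{i\le k}W^i_b$.

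Since $Q\le n$ and $V\ge n^{-3}$, there are only $O(\ell)$ possible values of $B$. We run Step 4 for all of them in parallel and select one afterwards. Algorithm 5 therefore takes a single round and $O(\ell^3)$ sketches.

**Theorem 4.4 (Utility guarantee).** *Let $n\ge2$, $\epsilon>0$ and $\beta\in(0,1/2)$. Algorithms 3 and 5, with the preprocessing of Section 3.3, give a two-round $\epsilon$-private protocol with $N_2(\ell/\beta)^{O(1)}$ users. For every $P$, its output is within total variation distance $\beta$ of $\mathrm{Prof}_n(P)$.*

Both theorems are proved in Appendix A. Both protocols use a number of arithmetic and sampling operations polynomial in $n$, $1+V$, $1/\beta$ and $\log|\mathcal D|$.

## 5 Balancing Privacy, Interaction, and Population Size

Every term of $N_1$ and $N_2$ is needed.

**Theorem 5.1 (Lower bounds).** *Let $n$ exceed an absolute constant, and let $|\mathcal D|\ge n^2$. There are four label-invariant yes-or-no tasks, each solved with probability $0.9$ from $n$ raw records. For every $\epsilon>0$, an $\epsilon$-private protocol that succeeds with probability $2/3$ needs the following numbers of users.*

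1. *Task 1 needs $\Omega(n)$.*
2. *Task 2 needs $\Omega(\sqrt V n^2)$, for sequential protocols.*
3. *Task 3 needs $Vn^{9/4}/\ln^4(n(1+V))$, for sequential protocols with $e^\epsilon\le\sqrt n$.*
4. *Task 4 needs $\Omega(Vn^3/\ln n)$, for one-way protocols.*

The proof is in Appendix B. Part 1 is classical, and Part 2 is essentially the uniformity testing bound of [3]. The condition in Part 3 loses nothing, because $Vn^{9/4}=O(\sqrt Vn^2)$ when $e^\epsilon>\sqrt n$. Up to logarithmic factors, the worst-case number of users is as follows.

| Privacy level | One-way | Two rounds, or sequential |
|---|---|---|
| $\epsilon\le1$ | $n^3/\epsilon^2$ | $n^{9/4}/\epsilon^2$ |
| $e\le e^\epsilon\le\sqrt n$ | $n^3e^{-\epsilon}$ | $n^{9/4}e^{-\epsilon}$ |
| $\sqrt n\le e^\epsilon\le n^2$ | $n^3e^{-\epsilon}$ | $n^2e^{-\epsilon/2}$ |
| $e^\epsilon\ge n^2$ | $n$ | $n$ |

The exponent $9/4$ has an informal explanation. At constant $\epsilon$, about $n^2/\tau$ users estimate $M_k$ with variance about $\tau^{k-1}M_2$. A raw sample reveals $M_k$ with variance about $\max(1,M_k)$. Comparing the two by Hölder's inequality leads to $\tau\le n^{-(k-2)/(k-1)^2}$, which is most demanding at $k=3$. So the hardest feature to reproduce is the number of words seen exactly three times. For one-way protocols, it is whether any word is seen exactly once.

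## 6 Consequences

### 6.1 Running Any Label-Invariant Analysis

**Corollary 6.1.** *Suppose a label-invariant task is solved with probability $p$ from $n$ raw records. Then the protocols of Theorems 4.3 and 4.4 solve it with probability $p-\beta$. Over tasks with $p=0.9$, the worst-case number of users needed for success probability $2/3$ is $\tilde\Theta(N_1)$ for one-way protocols and $\tilde\Theta(N_2)$ for sequential protocols.*

*Proof.* Choose a uniformly random dataset with the output profile, and run the raw algorithm on it. If the profile has law $\mathrm{Prof}_n(P)$, this dataset is a sample from a uniformly random relabeling of $P$, which has the same correct answers. The lower bounds are Theorem 5.1. ∎

In particular, any procedure that reads only the profile runs unchanged and keeps its output law up to $\beta$. Examples include Good–Turing estimates, predictions of the number of unseen words, and fits of a Zipf exponent. The procedure may be chosen after the reports are collected.

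### 6.2 Shuffled Reports

The ingestor in [10] permutes the reports. Our server is unaffected if each group of $N_0$ reports is shuffled. By [13], if $\epsilon\le\ln(N_0/(16\ln(2/\delta)))$, a shuffled group is $\big(O(\sqrt{e^\epsilon\ln(1/\delta)/N_0}),\delta\big)$-private in the central sense. Each user belongs to one group, so this also holds for the server's whole view.

Take $e^\epsilon=n^{3/2}$ in Theorem 4.3 and $e^\epsilon=n^{4/3}$ in Theorem 4.4. For $\delta=1/\mathrm{poly}(n)$, this gives central $(o(1),\delta)$-privacy with $\tilde O(n^{3/2})$ users in one round and $\tilde O(n^{4/3})$ users in two. We do not claim that these two bounds are optimal for shuffled protocols.

## 7 Conclusion

We have determined, up to logarithmic factors and for every $\epsilon$, how many private reports replace $n$ raw records in label-invariant learning. One update to the devices lowers the exponent from $3$ to $9/4$, and further sequential interaction does not lower it again.

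We have not optimized the logarithmic factors or the report length, and both are large. Our lower bounds do not cover protocols that query the same user repeatedly. The price for records that pair a word with a public attribute, such as a locale, remains open.

## References

[1] S. Aaronson and A. Ambainis. The need for structure in quantum speedups. *Theory of Computing*, 2014.

[2] J. Acharya, C. Canonne, C. Freitag, Z. Sun, and H. Tyagi. Inference under information constraints III: Local privacy constraints. arXiv:2101.07981.

[3] J. Acharya, C. Canonne, Y. Liu, Z. Sun, and H. Tyagi. Interactive inference under information constraints. *IEEE Trans. Inf. Theory*, 2022.

[4] J. Acharya, C. Canonne, and H. Tyagi. Distributed simulation and distributed inference. arXiv:1804.06952.

[5] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

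[6] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. In *STOC*, 2015.

[7] M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. In *PODS*, 2018.

[8] C. Butucea and Y. Issartel. Locally differentially private estimation of nonlinear functionals of discrete distributions. arXiv:2107.03940.

[9] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[10] Differential Privacy Team, Apple. Learning with privacy at scale. 2017.

[11] A. Dobra, M. Garofalakis, J. Gehrke, and R. Rastogi. Processing complex aggregate queries over data streams. In *SIGMOD*, 2002.

[12] J. Duchi, M. Jordan, and M. Wainwright. Local privacy and minimax bounds: Sharp rates for probability estimation. arXiv:1305.6000.

[13] V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones. In *FOCS*, 2021.

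[14] B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh. Private counting from anonymous messages. In *ICML*, 2020.

[15] Y. Issartel. Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums. arXiv:2611.25063.

[16] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[17] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.

[18] B. Roos. On the rate of multivariate Poisson convergence. *J. Multivariate Anal.*, 1999.

[19] A. T. Suresh. Differentially private anonymized histograms. arXiv:1910.03553.

[20] P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 2011.

[21] H. Wu and R. Pagh. Profile reconstruction from private sketches. arXiv:2406.01158.

[22] V. Zacharovas and H.-K. Hwang. A Charlier–Parseval approach to Poisson approximation and its applications. *Lithuanian Math. J.*, 2010.

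## A Proof of the Utility Guarantees

### A.1 Heavy Words

Bernstein's inequality for Poisson variables shows that a cell with mean $q$ satisfies
$$|Z-q|\le\sqrt{2\ell(\kappa q+\tau)}+\kappa\ell\tag{3}$$
except with probability $2e^{-\ell}$. Since $\kappa,\tau\le w^3$ and $w\le\ell^{-4}$, the right side is at most $(q+w)/10$. So, outside an event of negligible probability, Step 1 of Algorithm 3 gives
$$\mu_x\le w\ \ (x\notin H),\qquad \mu_x\ge w/3\ \text{ and }\ 2\mu_x\le u_x\le6\mu_x\ \ (x\in H).$$
In particular, $|H|\le3n/w$. We condition on such an outcome for the rest of this appendix. All later sketches use other users.

**Lemma A.1.** *Up to negligible error, Step 2 of Algorithm 3 produces independent $\mathrm{Poi}(\mu_x)$ counts for $x\in H$.*

*Proof.* Different words use independent cells, so fix $x$ and drop the subscript. Except with probability $e^{-\ell}$, we have $J\le2u+\ell\le4\ell\mu/w$.

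Given such a $J$, the bin contents are independent Poisson variables. The value $Z'=J\kappa y-\tau/\kappa$ of a bin has the law of a cell estimate with mean $\mu$ and parameters $(J\kappa,J\tau)$. Here $J\kappa\le4\ell w^2\mu$ and $J\tau\le12\ell w\mu^2$. Hence $\mathrm{Var}\,Z'\le\mu^2$, and (3) gives $Z'\in[0,2\mu]\subseteq[0,u]$ except with probability $2e^{-\ell}$.

By Cauchy–Schwarz, clipping changes $\mathbb E[Z'/u]=\mu/u$ by at most $e^{-\ell/2}$. So the bins are kept independently with probability $\mu/u\pm e^{-\ell/2}$. Thinning $\mathrm{Poi}(u)$ with probability exactly $\mu/u$ gives $\mathrm{Poi}(\mu)$. The error for this word is at most $e^{-\ell}+ue^{-\ell/2}$, and the sum over $H$ is negligible. ∎

### A.2 Moments of Light Words

Write $M_k^+=\max(1,M_k)$. Sums over words now range over light words.

**Lemma A.2.** *For Algorithm 4 under (1), and for Algorithm 5 under (2), there is an event $\mathcal E$ of probability at least $1-e^{-\ell}$ such that*
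$$\mathbb E\big[(\hat M_k-M_k)^2\,\mathbb 1_{\mathcal E}\big]=O(\beta^2)\,M_k^+\qquad(1\le k\le\ell).$$

*Proof for Algorithm 4.* Let $\mathcal E$ be the sure event. Given $g$ on $H$, each light word lands in $F$ independently with probability $|F|/B\ge1/2$. So $\hat M_1$ is unbiased, with variance at most
$$M_2+4(\kappa M_1+B\tau)=O(w)M_1^+.$$
For $k\ge2$, $\hat M_k$ is an unbiased sum of independent products. Its variance is at most
$$\sum_x(\mu_x^2+\kappa\mu_x+\tau)^k\le(4w)^kM_k+D(2\tau)^k\le\beta^2M_k+8\xi^2/\beta.\qquad∎$$

*Proof for Algorithm 5.* The estimate $\hat M_1$ is unbiased, with variance $\kappa M_1+\tau\le2\xi M_1^+$.

*The choice of $B$.* Let $v=\kappa n+2\tau$. Each $W^i$ in Step 2 equals $S=\sum_x\sigma_x\mu_x$ plus centered noise of conditional variance at most $v$. Since $\mathbb ES^4\le3M_2^2$, the Paley–Zygmund inequality gives $\Pr[S^2\ge M_2/2]\ge1/12$. Given the signs, the noise is at most $2\sqrt v$ in absolute value with probability at least $3/4$.

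Thus $M_2\le4(W^i)^2+16v$ with probability at least $1/16$, independently over $i$. Also $M_2\le n$. So the event $\mathcal E=\{Q\ge M_2\}$ fails with probability at most $e^{-\ell}$. Moreover $\mathbb EQ=O(\ell)(M_2+v)$, which gives
$$\mathbb E[B\tau]=O(\ell^2)(M_2+\kappa n+\tau).\tag{4}$$

*The mean.* Fix an outcome of Step 2 in $\mathcal E$, fix $k\ge2$, and condition on $g$. The products $\prod_iW_b^i$ are independent across buckets. Any proper subset of $\sigma_x^1,\dots,\sigma_x^k$ consists of independent uniform signs. So $\mathbb E\prod_i\sigma^i_{x_i}$ equals $1$ if all the $x_i$ coincide, and $0$ otherwise. It follows that $\mathbb E[\hat M_k\mid g]=M_k$.

*The variance.* Let $S_b^i=\sum_{g(x)=b}\sigma_x^i\mu_x$ and $q_b=\sum_{g(x)=b}\mu_x$. Khintchine's inequality gives $\|S_b^i\|_{2k}^2\le2k\sum_{g(x)=b}\mu_x^2$. By the inequalities of Hölder and Minkowski,
$$\mathbb E\Big[\prod_i(W_b^i)^2\,\Big|\,g\Big]=\mathbb E\Big[\prod_i\big((S_b^i)^2+\kappa q_b+2\tau\big)\,\Big|\,g\Big]\le\Big(2\tau+\sum_{g(x)=b}\alpha_x\Big)^k,$$
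where $\alpha_x=2\ell\mu_x^2+\kappa\mu_x\le3\ell w\mu_x$.

Put $A_j=\sum_x\alpha_x^j$ and $r=\max\{\tau,(A_k/B)^{1/k}\}$. On $\mathcal E$ we have $A_1/B\le\tau\le r$. Also $A_k/B\le r^k$. Log-convexity of $j\mapsto A_j$ then gives $A_j/B\le r^j$ for $1\le j\le k$.

Expand the $k$-th power, and group the terms by the partition $\pi$ of $[k]$ that records which words are equal. Then
$$\mathbb E_g\Big(\sum_{g(x)=b}\alpha_x\Big)^k\le\sum_\pi\prod_{I\in\pi}\frac{A_{|I|}}B\le(kr)^k .$$
Applying Minkowski's inequality again and summing over buckets,
$$\mathrm{Var}\,\hat M_k\le B(2\ell r)^k\le(2\ell)^kB\tau^k+(6\ell^2w)^kM_k.\tag{5}$$

The last term is at most $\beta^2M_k$. By (4), the first term has expectation at most
$$O(\ell^3)\,(2\ell\tau)^{k-1}(M_2+\kappa n+\tau).$$
By (2), $(2\ell\tau)^{k-1}(\kappa n+\tau)\le4\ell\xi^2$. For the part involving $M_2$, put $j=k-1$. Hölder's inequality gives $M_2\le M_1^{1-1/j}M_k^{1/j}\le n^{1-1/j}M_k^+$. Hence
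$$(2\ell\tau)^{j}M_2\le2\ell\xi\;n^{1-1/j-j/4}M_k^+=2\ell\xi\;n^{-(j-2)^2/(4j)}M_k^+\le2\ell\xi M_k^+ .$$
So the first term of (5) contributes $O(\ell^4\xi)M_k^+=O(\beta^2)M_k^+$. ∎

### A.3 The Profile of Light Words

**Lemma A.3.** *Let $X_x\in\{0,e_1,\dots,e_\ell\}$ be finitely many independent vectors, with $\Pr[X_x=e_k]=\pi_{x,k}$. Let $\lambda_k=\sum_x\pi_{x,k}$ and $\omega=\sum_{k:\lambda_k>0}\sum_x\pi_{x,k}^2/\lambda_k$. If $\omega\le1/2$, then $\sum_xX_x$ is within total variation distance $\omega$ of $\bigotimes_k\mathrm{Poi}(\lambda_k)$.*

*Proof.* Discard the coordinates with $\lambda_k=0$. With $\gamma$ ranging over multi-indices, write
$$F(z)=\prod_x(1+\langle\pi_x,z\rangle)e^{-\langle\pi_x,z\rangle}=\sum_\gamma c_\gamma z^\gamma .$$
Then $c_0=1$, and $c_\gamma=0$ when $|\gamma|=1$.

The coefficient of $z^\gamma$ in $\prod_k(1+z_k)^{y_k}e^{-\lambda_kz_k}$ is a Charlier polynomial in $y$. These polynomials form an orthogonal basis for the product Poisson law, with squared norms $\lambda^\gamma/\gamma!$. Their expectations at $y=\sum_xX_x$ are the $c_\gamma$. By Parseval's identity, the $\chi^2$-divergence from the Poisson law is
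$$\chi^2=\sum_{|\gamma|\ge2}\gamma!\,c_\gamma^2/\lambda^\gamma.$$

Let $\zeta_k$ be independent circular complex Gaussians with $\mathbb E|\zeta_k|^2=1/(2\omega\lambda_k)$. Since $|(1+z)e^{-z}|^2\le e^{|z|^2}$,
$$\sum_\gamma(2\omega)^{-|\gamma|}\frac{\gamma!\,c_\gamma^2}{\lambda^\gamma}=\mathbb E|F(\zeta)|^2\le\mathbb E\exp\Big(\sum_x|\langle\pi_x,\zeta\rangle|^2\Big).$$
The exponent is a combination of independent standard exponential variables, with weights $s_i\ge0$ summing to $1/2$. So the right side equals $\prod_i(1-s_i)^{-1}\le2$. Therefore $\chi^2\le4\omega^2$, and the distance is at most $\frac12\sqrt{\chi^2}\le\omega$. ∎

*Proof of Theorems 4.3 and 4.4.* Each user takes part in one sketch, so privacy follows from Theorem 4.1. There are $O(\ell^3)N_0$ users. The heavy and light outputs are independent, and Lemma A.1 handles the heavy one.

For light words, put $\pi_{x,k}=e^{-\mu_x}\mu_x^k/k!$. Some light count exceeds $\ell$ with probability at most $M_{\ell+1}\le nw^\ell$, which is negligible. Also $\omega\le\sum_k\max_x\pi_{x,k}\le2w$. By Lemma A.3, the true light profile is within $O(\beta)$ of $\bigotimes_k\mathrm{Poi}(\lambda_k)$.

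It remains to compare $\lambda_k$ with $\hat\lambda_k$. Expand $e^{-\mu_x}$ in its Taylor series, and use Lemma A.2 together with $M_j\le M_k$ for $j\ge k$. This gives
$$\mathbb E\big[|\hat\lambda_k-\lambda_k|\,\mathbb 1_{\mathcal E}\big]\le\frac{O(\beta)}{k!}\sqrt{M_k^+}+M_{\ell+1}.$$
The distance between $\mathrm{Poi}(\lambda)$ and $\mathrm{Poi}(\lambda')$ is at most
$$\min\big\{|\lambda-\lambda'|,\ |\sqrt\lambda-\sqrt{\lambda'}|\big\}\le|\lambda-\lambda'|/\sqrt{\max(1,\lambda)}.$$
Finally, $\max(1,\lambda_k)\ge M_k^+/(e\,k!)$. Up to negligible terms, the total error is therefore $\sum_kO(\beta)/\sqrt{k!}=O(\beta)$. ∎

## B Proof of the Lower Bounds

Apart from $n$, $\epsilon$ and $V$, notation here is independent of Section 4. The protocol has $N$ users.

Let $R$ be an $\epsilon$-local randomizer, let $Q=RP'$ for any distribution $P'$, and put $r_y(x)=R(y\mid x)/Q(y)$. Under $y\sim Q$, this ratio has mean $1$ and lies in $[e^{-\epsilon},e^\epsilon]$. Taking the expectation of $(e^\epsilon-r)(r-e^{-\epsilon})\ge0$ gives
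$$\mathbb E_{y\sim Q}(r_y(x)-1)^2\le1/V,\qquad\text{and always}\quad(r_y(x)-1)^2\le e^\epsilon/V.\tag{6}$$

Tasks 3 and 4 come from two priors on $P$ and a test on profiles that names the prior with probability $0.999$. The task is to give the test's usual answer, on those $P$ where some answer has probability at least $0.9$. This task is label-invariant. By Markov's inequality, each prior puts mass at least $0.99$ on its own side. A protocol that succeeds with probability $2/3$ must therefore have transcript laws at distance at least $0.3$ under the two priors.

### B.1 Tasks 1 and 2

Task 1 is to tell two equally likely words from two words with probabilities $1/2\pm C/\sqrt n$. It needs $\Omega(n)$ records even without privacy.

Task 2 uses Paninski's construction [17] on an even number $K\approx cn^2$ of words. It is to distinguish, up to relabeling, the uniform law $U$ from
$$P_z(x,\pm)=(1\pm z_x/2)/K,\qquad z\in\{\pm1\}^{K/2}.$$
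Counting collisions does this with $O(\sqrt K)\le n$ records.

Let $z$ be uniform, let $T_z$ be the transcript law, and let $z^x$ be $z$ with coordinate $x$ flipped. Take $Q=RU$. Since $RP_z\ge Q/2$, (6) gives
$$\sum_x\chi^2(RP_z\,\|\,RP_{z^x})\le\frac{4}{KV}.$$
Let $\bar z$ be the posterior mean of $z$ after any number of reports. Pinsker's inequality, independence of the $z_x$, and the chain rule give
$$\mathbb E\|\bar z\|^2\le2\sum_xI(z_x;\text{transcript}\mid z_{-x})\le\sum_x\mathbb E\,\mathrm{KL}(T_z\|T_{z^x})\le\frac{4N}{KV}.$$

Under the mixture, the next report has law $RP_{\bar z}$. Its KL divergence from $RU$ is at most $\chi^2(P_{\bar z}\|U)=\|\bar z\|^2/(2K)$. So the two transcript laws have KL divergence at most $2N^2/(K^2V)$. This forces $N=\Omega(\sqrt V K)$. ∎

### B.2 An Invariance Principle for Adaptive Measurements

Let $\nu_+$ put mass $1/3$ on $2$ and mass $2/3$ on $-1$, and let $\nu_-$ be its reflection. Both have mean $0$ and variance $2$. Their third moments are $\pm2$.

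**Lemma B.1.** *Let $\theta=G+\eta\in\mathbb R^K$, where $G$ is standard Gaussian and, independently, $\eta\sim\nu_\pm^{\otimes K}$. An algorithm adaptively chooses $a_1,\dots,a_T\in\mathbb R^K$, with $T\ge2$, and observes $y_t=\langle a_t,\theta\rangle+Z_t$ for independent standard Gaussians $Z_t$. Suppose that always $\sum_ta_t(x)^2\le\Lambda$ for every $x$. Then its views under $\nu_+$ and $\nu_-$ are at total variation distance*
$$O\big(\sqrt K\,\Lambda\log T+K\Lambda^2\big).$$

Replacing one coordinate at a time would give only $O(K\Lambda^{3/2})$. The gain comes from cancellation among the third derivatives.

*Proof.* Fix the algorithm's coins and an indicator function $g$ of its view. For each fixed $\eta\in\mathbb R^K$, let $f(\eta)=\mathbb E[g\mid\eta]$.

*Step 1: Orthogonalization.* We have $y_t=\langle(a_t,e_t),(\theta,Z)\rangle$ in $\mathbb R^{K+T}$. Apply Gram–Schmidt to the vectors $(a_t,e_t)$, obtaining orthonormal vectors $u_t$. Let $b_t$ consist of the first $K$ coordinates of $u_t$.

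Observing the $y_t$ is equivalent to observing
$$\langle u_t,(\theta,Z)\rangle=\langle b_t,\eta\rangle+W_t,\qquad W_t=\langle u_t,(G,Z)\rangle.$$
Each $u_t$ is determined by earlier observations and is orthogonal to the earlier $u$'s. So, for fixed $\eta$, the $W_t$ are independent standard Gaussians. Moreover,
$$\sum_t\langle b_t,m\rangle^2\le\|m\|^2\quad(m\in\mathbb R^K),\qquad\sum_tb_t(x)^2\le\Lambda.\tag{7}$$
The first bound is Bessel's inequality. The second sum is the squared length of the projection of $(e_x,0)$ onto the span of the $(a_t,e_t)$. This is at most $\max_{\gamma\ne0}(\sum_t\gamma_ta_t(x))^2/\|\gamma\|^2\le\Lambda$.

*Step 2: Derivatives.* Realize the $W_t$ as the unit increments of a Brownian motion $\mathsf B$, and put $b_u=b_{\lceil u\rceil}$ for real $u$. Define
$$z_u(x)=\int_0^ub_{u'}(x)\,d\mathsf B_{u'},\qquad v_u(x)=\int_0^ub_{u'}(x)^2du'.$$
Define Hermite polynomials by $e^{hz-h^2v/2}=\sum_jh^j\psi_j(z,v)/j!$. The likelihood ratio of $\eta+he_x$ to $\eta$ is $e^{hz_T(x)-h^2v_T(x)/2}$. Hence
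$$\partial_x^jf(\eta)=\mathbb E\big[g\,\psi_j(z_T(x),v_T(x))\,\big|\,\eta\big].$$

Each $\psi_j(z_u(x),v_u(x))$ is a martingale. If we continue $z(x)$ until $v(x)=\Lambda$, its final value is $N(0,\Lambda)$. Therefore $\mathbb E\psi_j^2\le j!\,\Lambda^j$. In particular, $|\partial_x^4f|\le5\Lambda^2$ everywhere.

*Step 3: Cancellation.* Let $\Gamma_u=(\psi_2(z_u(x),v_u(x)))_{x\le K}$. This is a vector martingale with $\Gamma_0=0$ and $\mathbb E\|\Gamma_T\|^2\le2K\Lambda^2$. Itô's formula gives
$$\sum_x\psi_3(z_T(x),v_T(x))=3\int_0^T\langle\Gamma_u,b_u\rangle\,d\mathsf B_u.$$
On $(t-1,t]$, split $\Gamma_u=\Gamma_{t-1}+(\Gamma_u-\Gamma_{t-1})$ and use $\|b_t\|\le1$. The second moment of the integral expression is then at most
$$18\,\mathbb E\sum_t\langle\Gamma_{t-1},b_t\rangle^2+18\,\mathbb E\|\Gamma_T\|^2 .$$

Let $L=1+\lceil\log_2T\rceil$. For a dyadic interval $I\subseteq[0,T]$ with integer endpoints, let $\Gamma(I)$ be the increment over $I$. Each $\Gamma_{t-1}$ is a sum of at most $L$ such increments. By Cauchy–Schwarz and (7), on every path,
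$$\sum_t\langle\Gamma_{t-1},b_t\rangle^2\le L\sum_I\sum_t\langle\Gamma(I),b_t\rangle^2\le L\sum_I\|\Gamma(I)\|^2 .$$
Increments over intervals of the same length are orthogonal. So the right side has expectation at most $L^2\,\mathbb E\|\Gamma_T\|^2$. We conclude that, for every $\eta$,
$$\Big|\sum_x\partial_x^3f(\eta)\Big|=O(L\sqrt K\,\Lambda).\tag{8}$$

*Step 4: Interpolation.* Draw the coordinates of $\eta$ independently from $p\nu_++(1-p)\nu_-$. Then
$$\frac d{dp}\mathbb Ef(\eta)=\sum_x\mathbb E\int f(\eta^{x\leftarrow h})\,(\nu_+-\nu_-)(dh),$$
where $\eta^{x\leftarrow h}$ has coordinate $x$ set to $h$. Expand at $h=0$. The terms of order at most two cancel. So the $x$-th integral equals
$$\tfrac23\partial_x^3f(\eta^{x\leftarrow0})+O(\Lambda^2)=\tfrac23\partial_x^3f(\eta)+O(\Lambda^2).$$
Sum over $x$, apply (8), and integrate over $p\in[0,1]$. ∎

### B.3 Task 3

*The priors.* Let $s=1/(20\sqrt{\ln n})$ and $K=\lfloor c(ns^2)^{3/2}\rfloor$. Draw $\theta$ as in Lemma B.1, and let $\bar\theta_x$ be $\theta_x$ clipped to $[-1/(2s),1/(2s)]$. With probability $1-O(n^{-30})$, no coordinate is clipped. Set
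$$P_\theta(x)=\frac{1+s\bar\theta_x}{2K}\qquad(x\in[K]),$$
and give the remaining mass to one further word $\star$. Writing $P_0$ for the case $\theta=0$, we have $P_0/2\le P_\theta\le3P_0/2$.

*The raw test.* Use $\mathrm{Poi}(n/2)$ of the records, and count the words seen exactly three times. Let $\mu=n/(4K)$, and note that $\mu=o(s^3)$. Up to exponentially small error, the count is $\mathrm{Bin}(K,\pi_\pm)$, where
$$\pi_\pm=\frac{\mu^3}6\big(1+9s^2\pm2s^3+o(s^3)\big).$$
The means differ by $\Omega(K\mu^3s^3)$, and the variances are at most $K\mu^3$. Since $K\mu^3s^6\ge1/(64c^2)$, Chebyshev's inequality gives success probability $0.999$ for small $c$.

*Reduction to measurements.* Let $\ell=\ln(n(1+V))$. By adding idle users, we may assume that $N=\lfloor Vn^{9/4}/\ell^4\rfloor$. Since $e^\epsilon\le\sqrt n$, we have $Ne^{-\epsilon}\ge n$.

We simulate the protocol one user at a time. For the current randomizer $R$, take $Q=RP_0$ and repeat the following trial until a report is accepted. Draw $y\sim Q$, and accept it with probability
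$$\frac12\Big(1+\frac s{2K}\sum_{x\le K}\theta_x\big(r_y(x)-r_y(\star)\big)+\frac Z{8\sqrt\ell}\Big),\qquad Z\sim N(0,1),$$
clipped to $[0,1]$. A trial needs one measurement of the kind in Lemma B.1, with
$$a(x)=4\sqrt\ell\,s\,(r_y(x)-r_y(\star))/K.$$

If no coordinate of $\theta$ is clipped, the first two terms in the parentheses sum to $(RP_\theta)(y)/Q(y)\in[1/2,3/2]$. The acceptance probability, averaged over $Z$, is then half this ratio, up to error $e^{-8\ell}$. Without that error, each trial succeeds with probability $1/2$, and the accepted report has law $RP_\theta$. So $T=4N\le4e^{3\ell}$ trials reproduce the transcript up to total variation error $o(1)$.

*The bound on $\Lambda$.* For a fixed word $x$, (6) shows that the variables $Ve^{-\epsilon}(r_{y_t}(x)-1)^2$ lie in $[0,1]$, with conditional means at most $e^{-\epsilon}$. The exponential moment bound gives
$$\Pr\Big[\sum_t(r_{y_t}(x)-1)^2>3T/V\Big]\le\exp(-Te^{-\epsilon})\le e^{-n}.$$
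Apply this to all $K+1$ words. Except with probability $o(1)$, every $x$ satisfies
$$\sum_ta_t(x)^2\le\Lambda:=\frac{192\,\ell s^2T}{VK^2}.$$
We halt the simulation before any measurement that would violate this bound. Lemma B.1 then applies, and
$$\sqrt K\,\Lambda\log T=O\Big(\frac{\ell^2s^2N}{VK^{3/2}}\Big)=O\big(s^{-5/2}\ell^{-2}\big)=O\big((\ln n)^{-3/4}\big).$$
The term $K\Lambda^2$ is smaller still. So the transcript laws under the two priors are at distance $o(1)$, and $N$ users do not suffice. ∎

### B.4 Task 4

Let $U$ be uniform on $\mathcal D$, and let $K=\lfloor n/(4\ln n)\rfloor$. Let $P_0$ be the empirical distribution of $K$ independent draws $x_1,\dots,x_K$ from $U$. Let $P_1=(1-\alpha)P_0+\alpha U$, where $\alpha=10/n$. These two random distributions define the priors.

The raw test asks whether some word occurs exactly once. Under $P_0$, every word in the support has probability at least $4\ln n/n$, so this happens with probability $o(1)$. Under $P_1$, some record comes from $U$ with probability at least $1-e^{-10}$. The first such record is repeated with probability at most $n/|\mathcal D|\le1/n$. So the test succeeds with probability $0.999$.

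Fix the public coins of a one-way protocol, and consider one of its randomizers $R$. Take $Q=RU$ and $X_y=\frac1K\sum_jr_y(x_j)$. Then
$$\chi^2(RP_1\|RP_0)=\alpha^2\sum_yQ(y)\,(1/X_y-1).$$

Fix $y$, and write $X=X_y$ and $r=r_y(x_1)$. Let $X'$ and $r'$ be their values after $x_1$ is redrawn independently. Since $\mathbb Er'=1$, symmetry and exchangeability give
$$\mathbb E\frac1X-1=\mathbb E\frac{r'-r}X=\frac12\,\mathbb E\Big[(r'-r)\Big(\frac1X-\frac1{X'}\Big)\Big]=\frac1K\,\mathbb E\frac{(r'-r)_+^2}{XX'} .$$
Privacy gives both
$$r'-r\le(e^\epsilon-1)\min_xr_y(x)\le(e^\epsilon-1)X\qquad\text{and}\qquad r'-r\le(1-e^{-\epsilon})r'.$$
Also $\mathbb E[r'/X']=1$ by symmetry. Hence $\mathbb E[1/X]-1\le1/(KV)$.

The randomizers do not depend on $x_1,\dots,x_K$, and given these words the reports are independent. By convexity, the two transcript laws have KL divergence at most $N\alpha^2/(KV)$. Pinsker's inequality forces $N=\Omega(VKn^2)=\Omega(Vn^3/\ln n)$. This completes the proof of Theorem 5.1. ∎
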